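# How Much Can Edge Weights Help? Near-Tight Bounds for Active Learning on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many label queries can be saved by knowing the edge weights of a similarity graph. We consider $n$ hidden random points of density bounded above and below on a torus of fixed dimension $d\ge2$. Nearby points are joined, giving degrees of order $k$, where $k$ and $n/k$ exceed a fixed power of $\log n$. The weights are Gaussian similarities with independent log-normal noise of level $\sigma$, and the two classes are separated by a surface of normalized curvature at most $K\le10$. We show that the minimax number of queries needed to recover all labels is, up to polylogarithmic factors,
$$1+(n/k)^{1-1/d}\min\{1,\sigma\sqrt k\}+(Kn)^{(d-1)/(d+1)}.$$
Weights with $\sigma\ge k^{-1/2}$ therefore save at most a polylogarithmic factor. For flat boundaries, exact weights reduce the budget to a polylogarithm. The $S^2$ algorithm, weighted or not, needs order $n^{1-1/d}k^{1/d}$ samples or more to discover the cut. Our upper bound concerns queries only, and the algorithm is not claimed to be computationally efficient.

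**Index Terms:** active learning on graphs, edge weights, query lower bounds, random geometric graphs

## 1. Introduction

This paper concerns the exact recovery of a binary signal $f:V\to\{-1,+1\}$ on a graph $G=(V,E)$ from few adaptively chosen samples. The graph is usually built by joining similar data points, and its edges carry weights that measure the similarity. The edges with oppositely labeled ends form the cut $C$, and their ends form the boundary $\partial C$.

One line of work searches for the cut by bisecting paths. It includes the method of Afshani et al. [3] and the $S^2$ algorithm of Dasarathy, Nowak and Zhu [2], and both papers give lower bounds on specially constructed graphs. En Gad, Gadde, Avestimehr and Ortega [1] extended $S^2$ to weighted graphs. They observed a saving of about 25% on one data set and almost none on three others, and left an analysis of this gain open. Both versions of $S^2$ discover the cut by sampling all of $\partial C$. The weights only shorten the search between one boundary node and the next.

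A second line of work gives the learner the coordinates of the points. The minimax rates are then governed by the smoothness of the class boundary [4]. A weighted graph lies between a bare graph and a list of coordinates, and we know of no earlier result that determines its label complexity in this setting. Active learning in the geometric block model [5] is a different problem, since there the edges depend on the labels.

We determine the label complexity, up to polylogarithmic factors, in the random geometric model of Section 2.1. The dimension is fixed, the density is bounded above and below, and the degree $k$ lies between $\operatorname{polylog}n$ and $n/\operatorname{polylog}n$. The first contribution is a lower bound for all adaptive randomized methods. The second is a method that nearly attains it. For flat class boundaries, two conclusions follow.

1. Without weights, about $|\partial C|/k$ queries are necessary and sufficient. The $|\partial C|$ term in the bounds of [1, 2] can thus be improved by a factor of about $k$, and no further.

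2. Weights of noise level $\sigma$ save a further factor of about $\max\{1,1/(\sigma\sqrt k)\}$, until the budget becomes polylogarithmic. This saving can be polynomial in $n$. In the same model, weighted $S^2$ saves at most a logarithmic factor over $S^2$ in discovering the cut.

Curved boundaries add one term, which is needed even when the coordinates are known. Unlike $S^2$, our method relies on the model and knows its parameters, and we do not bound its running time.

The upper bound needs local estimates of the hidden geometry. Such estimates have been studied for unweighted graphs [6, 7, 8] and for noisy distances [9]. The estimates of [8] determine a typical edge length to relative accuracy about $k^{-1/2}$. We need accuracy about $\min\{1/k,\sigma/\sqrt k\}$, so we prove the required local statements directly.

## 2. Sampling on Geometric Graphs

This section gives the model and the sampling rule. Both bounds are proved in the next section.

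### 2.1. Model

Fix an integer $d\ge2$ and a number $D\ge1$. Let $\mathbb T=(\mathbb R/\Lambda\mathbb Z)^d$, $k=n/\Lambda^d$ and $L=\ln n$. Throughout, $n$ is large and
$$L^A\le k\le n/L^A$$
for a sufficiently large constant $A=A(d,D)$. In particular $\Lambda\ge L^3$.

The configuration $X=(x_1,\dots,x_n)$ consists of i.i.d. points of $\mathbb T$, whose density is between $1/D$ and $D$ times the uniform density. Nodes $i$ and $j$ are adjacent if $|x_i-x_j|\le1$. An edge has weight
$$w_{ij}=\exp\left(-|x_i-x_j|^2+\sigma\xi_{ij}\right),$$
where the $\xi_{ij}$ are independent standard Gaussians. We write $\sigma=\infty$ when no weights are given.

For $0\le K\le10$, let $\mathcal R_K$ consist of the closed sets $\Omega\subset\mathbb T$, other than $\emptyset$ and $\mathbb T$, with the following property. Each $z\in\partial\Omega$ has a unit vector $\nu_z$ such that, whenever $|y-z|\le\Lambda/10$,
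$$\begin{aligned}\nu_z\cdot(y-z)>K|y-z|^2/\Lambda&\ \Longrightarrow\ y\in\Omega,\\ \nu_z\cdot(y-z)<-K|y-z|^2/\Lambda&\ \Longrightarrow\ y\notin\Omega.\end{aligned}\tag{1}$$
For example, a slab of width $\Lambda/2$ is in $\mathcal R_0$, and a ball of radius $\Lambda/4$ is in $\mathcal R_2$.

The signal is $f(i)=+1$ if $x_i\in\Omega$ and $f(i)=-1$ otherwise, for a fixed $\Omega\in\mathcal R_K$. The learner knows $d,D,k,\sigma,K$, the graph and the weights. It does not know $X$, its density or $\Omega$. A query returns the exact label of one node, and the learner succeeds if it outputs all of $f$.

### 2.2. Sampling Algorithm

The learner first uses the graph and the weights to form a set $\mathcal X$ of plausible configurations, specified in Section 3.3. It then samples nodes whose labels are still in doubt. This is the disagreement principle of Cohn, Atlas and Ladner [10], applied to both the region and the positions.

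**Algorithm 1.** Inputs: a set $\mathcal X$ of configurations and a batch size $m$.

1. Let $\mathcal F$ be the set of signals induced by pairs in $\mathcal X\times\mathcal R_K$. Let $W$ always denote the set of nodes on which the current members of $\mathcal F$ do not all agree.
2. Repeat $\lceil2L\rceil$ times, or until $W$ is empty: query $m$ independent uniform nodes of $W$, and delete from $\mathcal F$ the signals that contradict an answer.
3. Query all of $W$, and return the member of $\mathcal F$ that agrees with the answers.

## 3. Analysis

### 3.1. Notation

Constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $D$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in the other parameters. Subsets of $\mathbb T$ of diameter at most $\Lambda/4$ are identified with subsets of $\mathbb R^d$. Put
$$N_1=\Lambda^{d-1}\min\{1,\sigma\sqrt k\},\qquad N_2=(Kn)^{(d-1)/(d+1)},$$
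and note that $\Lambda^{d-1}=(n/k)^{1-1/d}$.

The *depth* of a point is its distance from $\partial\Omega$. We use two consequences of (1).

**(G1)** If $z\in\partial\Omega$ and $r\le\Lambda/20$, the open ball $B(z+r\nu_z,r)$ lies in $\Omega$, and $B(z-r\nu_z,r)$ lies in its complement.

**(G2)** The points of depth at most $h$ have volume $O(h\Lambda^{d-1})$.

The first is immediate. For the second, boundary points $z,z'$ within distance $\Lambda/100$ satisfy $|\nu_z\cdot(z'-z)|\le|z'-z|/10$. Grouping boundary points by location and normal therefore splits $\partial\Omega$ into $O(1)$ pieces of Lipschitz graphs.

### 3.2. Lower Bound

**Theorem 1.** *In the model of Section 2.1, consider an adaptive randomized learner that makes at most $Q$ queries. There is $c=c(d,D)>0$ such that the following hold for every admissible density.*

*(a) If the learner succeeds with probability at least $1/2$ for some fixed $\Omega\in\mathcal R_K$, then $Q\ge cN_1-O(1)$. This holds even if it knows $\Omega$ and the density.*

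*(b) If it succeeds with probability at least $1/2$ for every $\Omega\in\mathcal R_K$, then $Q\ge cN_2-O(1)$. This holds even if it knows $X$.*

Part (a) starts from a familiar obstacle to localization, that small displacements leave the graph unchanged (cf. [6, 8]). Part (b) is the usual bump construction, as in [4].

*Proof.* (a) We may assume $\sigma>0$. Let $\tau=c'\min\{1/k,\sigma/\sqrt k\}$ for a small constant $c'$. Let $E_v$ be the set of $x$ such that exactly one of $x$ and $x+v$ lies in $\Omega$.

The average of $\operatorname{vol}E_v$ over $v\in\mathbb T$ is $2\operatorname{vol}(\Omega)\operatorname{vol}(\Omega^c)/\Lambda^d$, which is $\gtrsim\Lambda^d$ by (G1). Also $\operatorname{vol}E_{tv}\le t\operatorname{vol}E_v$ for positive integers $t$. Take a vector that attains at least the average and divide it by $\lceil d\Lambda/\tau\rceil$. This gives $v$ with $|v|\le\tau$ and $\operatorname{vol}E_v\gtrsim\tau\Lambda^{d-1}$. The expected number $\mu$ of nodes in $E_v$ is thus $\gtrsim N_1$. We may assume $\mu\ge80$.

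Call node $i$ *movable* if $x_i\in E_v$ and replacing $x_i$ by $x_i+v$ preserves the graph and multiplies the likelihood of the observed weights by at least $1/2$.

Condition on $x_i$. The shift changes an adjacency only if another node lies in a shell of volume $O(\tau)$, which has probability $O(k\tau)$. If no adjacency changes, each squared edge length at $i$ changes by at most $2\tau$. Given $X$, the log-likelihood ratio is then Gaussian with mean $-V/2$ and variance $V\le4\tau^2\deg(i)/\sigma^2$. By Chebyshev's inequality it is below $-\ln2$ with probability $O(V)$.

A node in $E_v$ therefore fails to be movable with probability $O(k\tau+k\tau^2/\sigma^2)$, which is at most $1/100$ for small $c'$. By Chebyshev's inequality, $E_v$ has at least $\mu/2$ nodes with probability at least $0.95$. By Markov's inequality, fewer than $\mu/4$ of its nodes are immovable with probability at least $0.96$. So with probability at least $0.9$ there are $\mu/4$ or more movable nodes.

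Let $S_i$ be the event that the learner succeeds, $i$ is movable and $i$ is not queried. Then
$$\sum_i\Pr(S_i)\ge0.4(\mu/4-Q).$$
Take an outcome in $S_i$ and shift $x_i$ by $v$, keeping the weights and the learner's coins. The learner sees the same input and the same answers, so its output is now wrong at $i$ and nowhere else. Call this last event $F_i$.

The shift preserves Lebesgue measure and multiplies the joint density by at least $1/(2D^2)$. Hence $\Pr(S_i)\le2D^2\Pr(F_i)$. The events $F_i$ are disjoint, so $Q\ge\mu/4-5D^2$.

(b) We may assume that $M=\lceil(Kn)^{1/(d+1)}\rceil$ exceeds a large constant. Divide one face of a slab of width $\Lambda/2$ into $M^{d-1}$ cubes of side $s=\Lambda/M$. On each cube, according to a fair coin, either add nothing or add a rescaled copy of a fixed smooth bump of height $c''Ks^2/\Lambda$. The second derivatives are $O(c''K/\Lambda)$, so the region is in $\mathcal R_K$ for small $c''$.

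Each possible bump has volume $\asymp Ks^{d+1}/\Lambda\asymp1/k$, and so contains a node with probability $\gtrsim1$. These events are negatively correlated. Hence the number $J$ of occupied bumps is $\gtrsim N_2$ with probability at least $0.9$. Given $X$, the signal is uniform on $2^J$ possibilities, and $Q$ binary answers identify it with probability at most $2^{Q-J}$. The claim follows. ∎

**Remark.** For uniform points and integer $k$, part (a) also holds for the symmetric $k$-nearest-neighbor graph, the construction used in [1]. W.h.p. every node has $k+1$ others within distance $O(1)$, and all degrees are $O(k)$. The shift can change the graph in two ways.

First, the $k$-th and $(k+1)$-th neighbor distances of $i$ may differ by at most $2\tau$. Conditioning on the $k$ nearest nodes bounds this probability by $O(k\tau)+o(1)$. Second, some $|x_i-x_j|$ may be within $\tau$ of the distance from $x_j$ to its $k$-th nearest node other than $i$. That distance is independent of $(x_i,x_j)$ by translation invariance, so a union bound again gives $O(k\tau)+o(1)$. The rest of the proof changes only in its constants.

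### 3.3. Local Geometry

We say that a configuration $X'$ is *$(\ell,\eta)$-close* to $X$ if for every node $o$ there is an affine map $\mathcal A$, with singular values in $[1/2,2]$, such that
$$|\mathcal Ax_i-x_i'|\le\eta\quad\text{whenever }|x_i-x_o|\le\ell.$$
Our aim is a set $\mathcal X$ that contains $X$ and only configurations close to it.

Let $\rho\le1/(100d)$ be a small constant depending on $d$, to be fixed in Lemma 2. Let $c_0=c_0(d,D)>0$ be small, and let $\delta=L^{A_1}/k$, with $A_1$ to be fixed in Lemma 1.

A path is *taut* if it has at most $11L$ edges, their lengths lie in $[1-\delta,1]$, and their unit directions satisfy $\sum_t|\theta_{t+1}-\theta_t|\le L^{-1/3}$. A configuration is *regular* if it satisfies two conditions.

**(R1)** Every ball of radius $\rho$ has at least $c_0k$ nodes, and every unit ball has at most $k/c_0$.

**(R2)** Any two nodes at distance between $0.9L$ and $10L$ are joined by a taut path.

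Let $d_G$ be the hop distance. Choosing nodes near equally spaced points of a segment shows that (R1) implies
$$|x_i-x_j|\le d_G(i,j)\le\frac{|x_i-x_j|}{1-2\rho}+1.\tag{2}$$

**Lemma 1.** *For a suitable constant $A_1$, the configuration $X$ is regular w.h.p.*

*Proof.* Chernoff bounds on the cells of a fine grid give (R1). For (R2) we count paths by the second moment method, as in oriented percolation [11].

Condition on $x_i,x_j$ with $0.9L\le|x_j-x_i|\le10L$. Put $v=x_j-x_i$, $T=\lceil|v|\rceil+1$ and $I=[1-\delta,1]$. All exponents written as $O(1)$ below are independent of $A_1$ as long as $\delta\le T^{-5}$. This holds once $A\ge A_1+6$.

*A volume estimate.* Suppose that $2-|u|\asymp T^{-3}$, and consider the set of $y$ with $r_1=|y|\in I$ and $r_2=|u-y|\in I$. The distance $H$ of such a point from the line through $0$ and $u$ satisfies
$$H^2=1-|u|^2/4+O(\delta)\asymp T^{-3}.$$
The volume element is $H^{d-3}r_1r_2|u|^{-1}\,dr_1\,dr_2$ times surface measure on $S^{d-2}$. The set therefore has volume between $\delta^2T^{-O(1)}$ and $\delta^2T^{O(1)}$.

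*A random walk.* Take coplanar unit vectors $e_1,\dots,e_T$, where $e_t$ makes signed angle $(t-(T+1)/2)\omega$ with $v$. If $T\omega\le1$, their sum is parallel to $v$, and its length falls short of $T$ by $\asymp\omega^2T^3$. Since $1\le T-|v|<2$, some $\omega\asymp T^{-3/2}$ makes the sum equal to $v$.

For $t\le T-2$, let $\varphi_t$ be the uniform density on vectors with length in $I$ and direction within $T^{-5}$ of $e_t$. Let $\varphi_{T-1}$ and $\varphi_T$ be uniform on all vectors with length in $I$. All these densities are at most some $B=T^{O(1)}/\delta$.

For $t\le T-3$, the sum of steps $t$ and $t+1$ has length $2\cos(\omega/2)+O(T^{-5})$. After $T-2$ steps, the vector that remains to $v$ is $e_{T-1}+e_T+O(T^{-4})$. The volume estimate applies in both cases and gives
$$\|\varphi_t*\varphi_{t+1}\|_\infty\le T^{O(1)}\quad(t\le T-3),\qquad p:=(\varphi_1*\dots*\varphi_T)(v)\ge T^{-O(1)}.\tag{3}$$
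Every walk with steps in these supports that ends at $v$ turns by $O(T^{-3/2})$ at each step. For the last two steps this follows from the bound on $H$. Such a walk is taut.

*One trial.* Take $T-1$ disjoint groups, each of $\mu\Lambda^d$ independent uniform points, where $TB\le\mu\le n$. Let
$$Z=\mu^{-(T-1)}\sum\prod_{t=1}^T\varphi_t(y_t-y_{t-1}),$$
where $y_0=x_i$, $y_T=x_j$, and each other $y_t$ ranges over group $t$. Then $\mathbb EZ=p$.

Consider the pairs of paths that coincide exactly at the interior indices in $S\subseteq\{1,\dots,T-1\}$. These indices split the steps into $|S|+1$ blocks. Let $\varphi_{\mathcal J}$ be the convolution over a block $\mathcal J$. Integrating out the unshared points leaves a factor $\varphi_{\mathcal J}^2$ for each block. These pairs therefore contribute at most
$$\mu^{-|S|}\,p\prod_{\mathcal J}\|\varphi_{\mathcal J}\|_\infty$$
to $\mathbb EZ^2$.

Every factor in the product is at most $B$. If some block has at least four steps, its factor is $T^{O(1)}$ by (3). Such sets $S$ contribute at most $pT^{O(1)}(1+B/\mu)^T\le pT^{O(1)}$ in total. All other sets have $|S|\ge T/3-1$, and together they contribute at most $pB\,2^TT^{1-T/3}\le p$, since $B\le n$ and $T\ge0.9\ln n$. Hence
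$$\Pr(Z>0)\ge p^2/\mathbb EZ^2\ge T^{-a}$$
for a constant $a$ independent of $A_1$.

*Repetition.* The density of the nodes is a mixture with a uniform component of weight $1/D$. Except with probability exponentially small in $n$, at least $n/(2D)$ of the other nodes come from this component. Divide them among $R=\lceil3LT^a\rceil$ independent trials. Then $\mu\gtrsim k/(RT)$, so $\mu\ge TB$ if $A_1$ is large. All trials fail with probability at most $n^{-3}$. A union bound over the pairs $i,j$ proves (R2). ∎

A taut edge can grow by at most $\delta$ in another realization of the graph, much like a cable in a tensegrity framework [12]. This determines the local geometry.

**Lemma 2.** *If $X$ and $X'$ are regular and have the same graph, then $X'$ is $(L/2,O(L\delta))$-close to $X$.*

*Proof.* Let $\mathcal P$ be the set of pairs with $L\le d_G(i,j)\le10L$. By (2), in either configuration these pairs have distance in $[0.9L,10L]$, and every pair at distance in $[L,9L]$ belongs to $\mathcal P$. Let
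$$\Delta=\max_{(i,j)\in\mathcal P}\big|\,|x_i'-x_j'|-|x_i-x_j|\,\big|.$$
Again by (2), $\Delta\le30\rho L$.

We first show that the nodes within $L/2$ of any segment of length at most $10L$ in $X$ can be aligned. That is, after an isometry of their $X'$-positions they satisfy
$$|x_a'-x_a|\le c_1\Delta,\tag{4}$$
where $c_1$ depends on $d$ but not on $\rho$.

Take a point at distance $4L$ from the midpoint of the segment, in a perpendicular direction. Choose $d+1$ anchor nodes, within distance $1$ of this point and of its translates by $2L$ along the coordinate axes. Any two anchors form a pair in $\mathcal P$, and so does an anchor with any node $a$ under consideration.

Put the first anchor at the origin in both configurations. Let $P=2L\,I+O(1)$ and $P'$ be the matrices whose columns are the other anchors. Polarization gives
$$P'^{\top}P'=P^\top P+O(L\Delta),\qquad P'^{\top}x_a'=P^\top x_a+O(L\Delta).$$
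So $P'P^{-1}$ is within $O(\Delta/L)$ of an orthogonal matrix, and $(P'P^{-1})^\top x_a'=x_a+O(\Delta)$. Since $|x_a'|\le10L$, this proves (4).

Now take $(i,j)\in\mathcal P$ and a taut path from $i$ to $j$ in $X$. Its directions $\theta_t$ are within $O(L^{-1/3})$ of the direction $\theta$ of $x_j-x_i$. It therefore stays within $L/2$ of the segment, and we align it by (4). Let $u_0,\dots,u_T$ be the displacements $x_a'-x_a$ along it.

Each edge has length at least $1-\delta$ in $X$ and at most $1$ in $X'$. Hence $\theta_t\cdot(u_t-u_{t-1})\le\delta$. Summation by parts gives
$$\theta\cdot(u_T-u_0)\le11L\delta+O(L^{-1/3})\,c_1\Delta.$$
We use the inequality $|v+u|\le|v|+u\cdot v/|v|+|u|^2/(2|v|)$ and the bound $\Delta\le30\rho L$ to obtain
$$|x_j'-x_i'|-|x_j-x_i|\le11L\delta+\big(o(1)+70c_1^2\rho\big)\Delta\le11L\delta+\Delta/2,$$
provided that $\rho$ is small enough.

The same holds with $X$ and $X'$ exchanged, so $\Delta\le22L\delta$. Applying (4) to a segment through $x_o$ finishes the proof. ∎

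Accurate weights reduce the error and also extend the range over which it stays small. Both effects are needed for the query bound.

**Lemma 3.** *Suppose $\sigma\sqrt k\le1/L$. Let $\ell=\min\{1/(\sigma\sqrt k),\Lambda/L\}$ and $\eta=L^5\sigma/\sqrt k$. Without queries, the learner can form a set $\mathcal X$ of regular configurations with graph $G$ such that, w.h.p., $X\in\mathcal X$ and every member is $(\ell,\eta)$-close to $X$.*

The proof uses the rigidity theorem of Friesecke, James and Müller [13, Theorem 3.1]. For a cube $\mathcal B\subset\mathbb R^d$ and a map $\Phi\in W^{1,2}(\mathcal B;\mathbb R^d)$, it gives a rotation $R$ with
$$\|\nabla\Phi-R\|_{L^2(\mathcal B)}\lesssim\|\operatorname{dist}(\nabla\Phi,SO(d))\|_{L^2(\mathcal B)}.\tag{5}$$
By scaling, the constant does not depend on the size of the cube.

*Proof.* We fit a rough configuration and then correct it linearly using independent noise.

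*A rough fit.* The learner draws standard Gaussians $\xi'_{ab}$ and sets $y^\pm_{ab}=-\ln w_{ab}\pm\sigma\xi'_{ab}$. This standard splitting gives two measurements of $|x_a-x_b|^2$ with independent $N(0,2\sigma^2)$ errors.

Put $\gamma=\sigma L$. The learner chooses a regular configuration $\tilde X$ with graph $G$ whose squared edge lengths are all within $\gamma$ of $y^+$. W.h.p. $X$ itself qualifies, and we assume so. The squared edge lengths of $X$ and $\tilde X$ then differ by at most $2\gamma$.

*Interpolation.* Fix a node $o$, put $\tilde x_o$ at the origin, and let $\mathcal B=[-3\ell,3\ell]^d$. By (2), the nodes in or near $\mathcal B$ have diameter $O(\ell)=o(\Lambda)$ in $X$ as well.

We use moving least squares [14]. Fix a smooth $\chi\ge0$ that is supported in $B(0,1/4)$ and equals $1$ on $B(0,1/8)$. For $p\in\mathcal B$ let $v_a=(1,\tilde x_a-p)\in\mathbb R^{d+1}$ and
$$\Gamma=\sum_a\chi(\tilde x_a-p)\,v_av_a^\top,\qquad\psi_a(p)=\chi(\tilde x_a-p)\,v_a^\top\Gamma^{-1}(1,0,\dots,0)^\top.$$
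Apply (R1) at $p$ and at its translates by $1/10$ along the axes. This shows that the eigenvalues of $\Gamma$ are $\asymp k$. Its derivatives are $O(k)$, so $\psi_a$ and its first two derivatives are $O(1/k)$. By construction,
$$\sum_a\psi_a(p)=1,\qquad\sum_a\psi_a(p)\tilde x_a=p.$$
Define $\Phi(p)=\sum_a\psi_a(p)x_a$.

For coefficient vectors $\alpha,\beta$ that each sum to zero,
$$\Big(\sum_a\alpha_ax_a\Big)\cdot\Big(\sum_b\beta_bx_b\Big)=-\frac12\sum_{a\ne b}\alpha_a\beta_b|x_a-x_b|^2.\tag{6}$$
Take $\alpha$ to be a first partial derivative of $\psi$ at $p$. Take $\beta$ to be a first or second partial derivative, or $\beta_b=\mathbf 1\{b=i\}-\psi_b(p)$ when $p=\tilde x_i$. These vectors have $\ell_1$ norm $O(1)$ and are supported on a common clique. Comparing (6) for $X$ and for $\tilde X$ gives
$$g:=\nabla\Phi^\top\nabla\Phi=I+O(\gamma),\qquad\nabla^2\Phi=O(\gamma),\qquad q_i:=\nabla\Phi(\tilde x_i)^\top\big(x_i-\Phi(\tilde x_i)\big)=O(\gamma).$$
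The learner estimates $g$ and $q_i$ by substituting $y^-_{ab}$ in (6). Call the estimates $\hat g$ and $\hat q_i$.

*Linearization.* The determinant of $\nabla\Phi$ does not vanish. After a reflection of the $X$-coordinates, if needed, $\operatorname{dist}(\nabla\Phi,SO(d))=O(\gamma)$.

Apply (5) to the dyadic subcubes of $\mathcal B$, down to side $\asymp1$. The rotations of a cube and of its child differ by $O(\gamma)$, and there are $O(L)$ levels. On a smallest cube, $\nabla\Phi$ varies by $O(\gamma)$. So, after a rotation of the $X$-coordinates, the map $U(p)=\Phi(p)-p$ satisfies $|\nabla U|=O(\gamma L)$ throughout $\mathcal B$. Estimates of this kind go back to John [15]. It follows that
$$g-I=\nabla U+\nabla U^\top+O(\gamma^2L^2),\qquad q_i=x_i-\Phi(\tilde x_i)+O(\gamma^2L).\tag{7}$$

*Correction.* We recover $U$, up to an affine map, by averaging over segments, in the manner of Reshetnyak [16]. For a matrix field $F$ and $Y$ uniform on $\mathcal B$, put
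$$\mathcal KF(p)=\frac1{6\ell^2}\,\mathbb E\Big[Y\int_0^1(Y-p)^\top F\big(p+t(Y-p)\big)(Y-p)\,dt\Big].$$
Its norm is at most a constant times the average integral of $|F|$ along the segment from $p$ to $Y$. Polar coordinates around $p$ thus give
$$|\mathcal KF(p)|\lesssim\int_{\mathcal B}|F(y)|\,|y-p|^{1-d}\,dy\lesssim\ell\sup|F|.\tag{8}$$
For $F=\nabla U+\nabla U^\top$, the inner integral equals $2(Y-p)\cdot(U(Y)-U(p))$. Since $\mathbb EY=0$ and $\mathbb EYY^\top=3\ell^2I$,
$$\mathcal KF(p)=\text{const}-Mp-U(p),\qquad M=\frac{\mathbb E[Y(U(Y)-U(0))^\top]}{3\ell^2}=O(\gamma L)=o(1).$$

For each $i$ with $d_G(o,i)\le3\ell$, the learner computes
$$\hat x_i^{\,o}=\tilde x_i-\mathcal K(\hat g-I)(\tilde x_i)+\hat q_i.$$
First replace $\hat g,\hat q_i$ by $g,q_i$. By (7) and (8), the result is $x_i+M\tilde x_i+\text{const}+O(\gamma^2L^2\ell)$. Also $\tilde x_i=x_i-U(0)+O(\gamma L\ell)$. The result is therefore
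$$(I+M)x_i+\text{const}+O(\gamma^2L^2\ell),$$
where the constant does not depend on $i$, and $\gamma^2L^2\ell\le L^4\sigma/\sqrt k$.

It remains to bound the noise. Given $X$ and $y^+$, it is linear in the independent errors of $y^-$. In $\hat q_i$, there are $O(k)$ edges with coefficient $O(1/k)$ and $O(k^2)$ edges with coefficient $O(k^{-2})$. In the $\mathcal K$ term, (8) shows that edge $ab$ has coefficient $O\big(k^{-2}(1+|\tilde x_a-\tilde x_i|)^{1-d}\big)$, and each unit cube meets $O(k^2)$ edges.

Since $d\ge2$, the variance is $O(\sigma^2(1/k+L/k^2))=O(\sigma^2/k)$. So w.h.p. the noise is at most $L\sigma/\sqrt k$ for all pairs $o,i$.

*The set $\mathcal X$.* Let $\mathcal X$ consist of the regular $X'$ with graph $G$ that have the following property. For every $o$, some affine map with singular values in $[0.9,1.1]$ sends $x_i'$ to within $\eta/3$ of $\hat x_i^{\,o}$ whenever $d_G(o,i)\le3\ell$. We have shown that $X\in\mathcal X$ w.h.p. Composing the map for $X$ with the inverse of the map for $X'$, and using (2), shows that every $X'\in\mathcal X$ is $(\ell,\eta)$-close to $X$. ∎

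### 3.4. Query Complexity

**Theorem 2.** *In the model of Section 2.1, the learner can choose $\mathcal X$ and $m$ so that, for every admissible density and every $\Omega\in\mathcal R_K$, Algorithm 1 w.h.p. returns $f$ after at most*
$$(1+N_1+N_2)(\ln n)^{O(1)}$$
*queries.*

The proof rests on showing that each batch halves the depth of the nodes in doubt, until that depth is limited by the accuracy of the local geometry or by the batch size. The next lemma makes this precise.

**Lemma 4.** *Let $L/2\le\ell\le\Lambda/L$ and $\eta\ge0$. Suppose that w.h.p. $\mathcal X$ contains $X$ and consists of regular configurations with graph $G$ that are $(\ell,\eta)$-close to $X$. Put*
$$s=\min\{\ell,\ \Lambda(Kn)^{-1/(d+1)}\},\qquad m=\lceil L^2(\Lambda/s)^{d-1}\rceil.$$
*Then w.h.p. Algorithm 1 returns $f$ after $O(Lm+k\eta\Lambda^{d-1})$ queries.*

*Proof.* The signal $f$ is never deleted, so the output is correct. Let
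$$h_*=100\eta+\frac{L^2}{ks^{d-1}}.$$
A *test set* is a ball, a cylinder or a half-cylinder of diameter at most $\Lambda/10$.

*Claim.* Let $h_*\le h\le d\Lambda$, and let node $i$ have depth in $(h/2,h]$. If $f'\in\mathcal F$ differs from $f$ at $i$, then it differs from $f$ at every node of some test set $Z$ of volume $\gtrsim hs^{d-1}$.

Let $f'$ be induced by $(X',\Omega')$. By symmetry, assume $f(i)=+1$ and $f'(i)=-1$.

*Case 1: $h\ge\ell/10$.* Let $r=h/(20d)$, so that $L\lesssim r\le\Lambda/20$. By (G1), some open ball of radius $r$ outside $\Omega'$ has its center within $2r$ of $x_i'$. Choose a node $j$ with $x_j'$ within distance $1$ of this center, and let $Z=B(x_j,r/4)$.

By (2), a distance in either configuration is at most one plus twice the corresponding distance in the other. The nodes of $Z$ are thus within $4.25r+3<h/2$ of $x_i$, so $f=+1$ on them. In $X'$ they are within $r/2+2<r$ of the center, so $f'=-1$ on them. Finally, $\operatorname{vol}Z\gtrsim h^d\gtrsim hs^{d-1}$.

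*Case 2: $h<\ell/10$.* By the choice of $s$ we have $Ks^2/\Lambda\le1/(ks^{d-1})\le h/L^2$. Also $Kh^2/\Lambda\le h/L$. Hence
$$\zeta:=36K(s+h)^2/\Lambda=o(h).$$
Let $z$ be a point of $\partial\Omega$ nearest to $x_i$, and let $\nu=\nu_z$. The open ball around $x_i$ with $z$ on its boundary is disjoint from the outer ball in (G1), so $x_i-z$ is a positive multiple of $\nu$. For a unit vector $e$, define
$$Z=\Big\{x_i-\frac h4e+t\nu+u:\ |t|\le\frac h{32},\ u\perp\nu,\ |u|\le\frac s2,\ u\cdot e\le0\Big\}.$$
This set has volume $\gtrsim hs^{d-1}$. On it, $\nu\cdot(y-z)\ge h/5>\zeta$, so $Z\subset\Omega$ by (1).

Let $\mathcal A$ be the affine map given by closeness at node $i$. Since $Z\subset B(x_i,s/2+h)\subset B(x_i,\ell)$, the $X'$-positions of its nodes lie in $B(x_i',3(s+h))$. If this ball misses $\partial\Omega'$, then $f'=-1$ on these nodes for any choice of $e$.

Otherwise take $z'\in\partial\Omega'$ in the ball, and put $H(y)=\nu_{z'}\cdot(y-z')$. By (1), $H(x_i')\le\zeta$, and every point of the ball with $H<-\zeta$ is outside $\Omega'$. The gradient of $H\circ\mathcal A$ has norm in $[1/2,2]$, and we let $e$ be its direction. Every node $a$ of $Z$ then satisfies
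$$H(x_a')\le H(\mathcal Ax_a)+\eta\le H(\mathcal Ax_i)-\frac h8+\frac h{16}+\eta\le\zeta+2\eta-\frac h{16}<-\zeta.$$
So $f'(a)=-1$, which proves the claim.

*Counting nodes.* Test sets have bounded VC dimension. Vapnik's relative deviation inequality [17] states that, for a class of sets with growth function $\Pi$, a probability measure $P$ and its empirical measure $P_n$,
$$\Pr\Big(\exists Z:\ P(Z)-P_n(Z)>t\sqrt{P(Z)}\Big)\le4\Pi(2n)e^{-nt^2/4}.$$
Here $\Pi(2n)=n^{O(1)}$. So w.h.p. every test set of volume at least $L^{3/2}/k$ contains $\gtrsim k\operatorname{vol}Z$ nodes. This covers the sets in the claim.

By (G2) and a Chernoff bound, w.h.p. there are $O(kh\Lambda^{d-1})$ nodes of depth at most $h$, for each of the $O(L)$ values $h=2^{-t}d\Lambda\ge h_*/2$.

*Halving.* Suppose that before a batch all nodes of $W$ have depth at most $h=2^{-t}d\Lambda\ge h_*$. Consider a test set as large as those in the claim, all of whose nodes are in $W$. It contains a fraction $\gtrsim(s/\Lambda)^{d-1}$ of $W$, so the batch misses it with probability at most $e^{-cL^2}$ for a constant $c>0$. Test sets cut out only $n^{O(1)}$ different sets of nodes. Hence, except with probability $O(1/n)$, the batch hits all such sets.

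Now let $f'\in\mathcal F$ be wrong at a node of depth more than $h/2$. That node is in $W$, so the claim applies. All nodes of the resulting set $Z$ are in $W$, one of them is queried, and $f'$ is deleted. After the batch, all nodes of $W$ have depth at most $h/2$.

Initially all depths are at most $d\Lambda$, and $h_*\ge\Lambda/n$. So after $\lceil2L\rceil$ batches the depth bound is below $h_*$. The last step then makes $O(kh_*\Lambda^{d-1})=O(k\eta\Lambda^{d-1}+m)$ queries. ∎

*Proof of Theorem 2.* In Lemma 4 we have $(\Lambda/s)^{d-1}\le(\Lambda/\ell)^{d-1}+N_2$.

If $\sigma\sqrt k>1/L$, ignore the weights, and let $\mathcal X$ be the set of all regular configurations with graph $G$. By Lemmas 1 and 2, Lemma 4 applies with $\ell=L/2$ and $k\eta=L^{O(1)}$. It gives $L^{O(1)}(\Lambda^{d-1}+N_2)$ queries, and $\Lambda^{d-1}\le LN_1$ in this case.

If $\sigma\sqrt k\le1/L$, take $\mathcal X$ from Lemma 3. Then $k\eta\Lambda^{d-1}=L^5N_1$, and
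$$(\Lambda/\ell)^{d-1}\le\Lambda^{d-1}(\sigma\sqrt k)^{d-1}+L^{d-1}\le N_1+L^{d-1}.$$
Lemma 4 again gives the stated bound. ∎

## 4. Comparison with the $S^2$ Algorithms

We first check that, w.h.p.,
$$|\partial C|\asymp k\Lambda^{d-1}=n^{1-1/d}k^{1/d}.$$
Boundary nodes have depth at most $1$, so (G2) gives the upper bound. For the lower bound, $\partial\Omega$ meets every segment joining two opposite tangent balls of radius $\Lambda/20$. It therefore contains $\gtrsim\Lambda^{d-1}$ points at mutual distance at least $2$. By (G1) and (R1), each of them has $\gtrsim k$ nodes of both labels within distance $1/2$, and all these are boundary nodes.

Both versions of $S^2$ discover a cut edge by sampling its two ends. They need at least $|\partial C|$ samples to discover the whole cut, which is the criterion used in the analysis and in Table 1 of [1].

In the other direction, almost surely every node lies in a ball of radius $\Lambda/20$ with a single label. By (R1), the nodes in such a ball form a connected subgraph of size $\gtrsim n$. Theorem 1 of [2] then shows that unweighted $S^2$ discovers the cut with $O(|\partial C|\log n)$ samples, for any fixed failure probability. So in this model weighted $S^2$ gains at most a factor $O(\log n)$.

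The optimal budget is much smaller, since $N_1\asymp|\partial C|\min\{1/k,\sigma/\sqrt k\}$. Table 1 lists the planar case.

**Table 1.** Number of samples for $d=2$. Optimal budgets are given up to polylogarithmic factors.

| Method and information | Flat boundary, $K=0$ | Curved boundary, $K=2$ |
|---|---|---|
| Either $S^2$ algorithm, to discover the cut | $\gtrsim\sqrt{nk}$ | $\gtrsim\sqrt{nk}$ |
| Optimal, no weights or $\sigma\ge k^{-1/2}$ | $\sqrt{n/k}$ | $\sqrt{n/k}+n^{1/3}$ |
| Optimal, $\sigma<k^{-1/2}$ | $1+\sigma\sqrt n$ | $\sigma\sqrt n+n^{1/3}$ |
| Optimal, exact weights | $1$ | $n^{1/3}$ |

For polylogarithmic $k$, unweighted $S^2$ is within a polylogarithmic factor of the best method that ignores the weights. Weighted $S^2$ remains a polynomial factor from the best method that has exact weights. Increasing $k$ enlarges the boundary that $S^2$ must sample, whereas it lowers the optimal unweighted budget until the curvature term takes over.

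## 5. Conclusions

The paper determines, up to polylogarithmic factors, the number of labels needed for exact recovery on random geometric graphs with noisy weights. In this model, weights give more than a polylogarithmic saving only when their noise is below $k^{-1/2}$. Below that level the optimal budget falls linearly with the noise, until it reaches the cost of learning with known coordinates.

We have not given an efficient algorithm with this budget, nor optimized the logarithmic factors. For nearest-neighbor graphs we proved only a lower bound, and we leave a matching upper bound open. Constant degrees, as in the experiments of [1], are also outside our analysis.
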